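# Multi-Agent Coordination with a Near-Optimal Number of Lagrangian Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study convex programs with $n$ variables and $m$ constraints in which the only available signal is the scalar value of the Lagrangian. The objective and constraint functions are bounded and Lipschitz on the unit ball, and the multipliers range over the unit simplex. We construct a randomized strategy that finds a saddle point up to a duality gap $\varepsilon$ from $\tilde O(m+n\min\{n,\varepsilon^{-2}\})$ measurements, where the tilde hides logarithmic factors. For all sufficiently large $n$ and small $\varepsilon$, this number is optimal up to such factors. Earlier bounds multiply $m$ by a power of $n$ or of $1/\varepsilon$, and such a factor is unavoidable if constraints are read one at a time. The strategy tolerates inverse-polynomial measurement errors. It can be executed by single-integrator or unicycle agents that have memory and share a clock and a random seed.

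*Keywords:* multi-agent systems, convex optimization, saddle points, extremum seeking, oracle complexity, randomized algorithms.

## 1. INTRODUCTION

Let a group of agents control the vector $x\in\mathbb R^n$, and let their task be

$$\min_{x\in X}F(x)\quad\text{s.t. } g_j(x)\le 0,\ j=\overline{1,m},\tag{1}$$

where $X$ is a ball and $F,g_1,\dots,g_m$ are unknown convex functions. The number of constraints is often much larger than $n$. A formation with a bound on each mutual distance, for example, has on the order of $n^2$ of them.

Solutions of (1) can be obtained from saddle points of the Lagrangian

$$L(x,\lambda)=F(x)+\sum_{j=1}^m\lambda_jg_j(x),\tag{2}$$

see Arrow et al. (1958). The gradient-free scheme of Dürr et al. (2013) uses measured values of the individual constraints. Grushkovskaya and Ebenbauer (2016) showed that the single broadcast signal $L(x,\lambda)$ is enough for practical asymptotic stability of the saddle set, under suitable assumptions. Their aim was to solve (1) with minimal information. This raises a quantitative question: how many values of $L$ are needed, and what is lost when $m+1$ signals are merged into one?

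Put $n_\varepsilon=\min\{n,\varepsilon^{-2}\}$. Without constraints, $\tilde O(nn_\varepsilon)$ function values suffice (Protasov (1996); Shamir (2017); Lee et al. (2018)). Zhang et al. (2026) proved this to be nearly optimal, and Kerger (2026) obtained the high-accuracy case for deterministic methods.

With constraints, one can read all of them at each iterate of a cutting-plane or subgradient method, and differentiate a violated one. This takes $\tilde O((m+n)n_\varepsilon)$ measurements. Ball acceleration needs $\tilde O(m\varepsilon^{-2/3}+\varepsilon^{-2})$ values and subgradients of individual functions (Carmon et al. (2021); Asi et al. (2021)). For linear data, Clarkson et al. (2012) read $\tilde O((m+n)\varepsilon^{-2})$ coefficients. Dorn et al. (2026) study value-only saddle point problems with unequal block dimensions, and their high-accuracy upper bound for bilinear problems is the product of the dimensions. In all bounds known to us, $m$ is multiplied by a power of $n$ or of $1/\varepsilon$.

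We show that the dependence on $m$ is additive. Under the normalization of Section 2, and for large $n$ and small $\varepsilon$, the number of Lagrangian measurements needed by the best randomized strategy is

$$\tilde\Theta\big(m+n\min\{n,\varepsilon^{-2}\}\big).\tag{3}$$

Thus, up to logarithms, solving the program costs as much as one unconstrained minimization plus one reading of each constraint. Three consequences are worth noting.

- If $m\le nn_\varepsilon$, one scalar per measurement is nearly as good as the whole vector $(F,g_1,\dots,g_m)$.
- A linear program with $m\gg n\gg1$ can be solved to high accuracy with far fewer measurements than it has coefficients.
- The mixing of constraints in (2) is an advantage. Reading them one at a time requires $\tilde\Omega(m\min\{n^{1/3},\varepsilon^{-2/3}\})$ measurements at small $\varepsilon$.

The main contribution is the upper bound. Checking that a single point is feasible may already take about $m$ measurements, so the method does not check its iterates. It samples constraints in proportion to their weighted absolute residuals, which a random dither of the multipliers makes cheap. A violated sample yields a cut, and a satisfied sample loses weight. We prove that the weighted mean of the iterates is nearly feasible once every constraint has been sampled at most polylogarithmically many times.

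Several tools are borrowed. The sampler uses random rescaling as in Andoni et al. (2011) and Jayaram and Woodruff (2018), and sign demodulation as in Spall (1992) and Charikar et al. (2002). Reweighting of constraints goes back to Clarkson (1995), and van den Brand et al. (2020) use sketches to track slacks in linear programming. The reweighting rule and its analysis in Section 3.2 appear to be new.

Section 2 fixes the model. Section 3 contains the main result, and Section 4 carries it over to unicycles. Lower bounds are given in Section 5. The Appendix proves two standard lemmas in the form needed here.

## 2. PRELIMINARIES

### 2.1 Measurements and saddle points

Let $X$ be the closed Euclidean unit ball of $\mathbb R^n$, and let $\Lambda=\{\lambda\in\mathbb R^m_+:\|\lambda\|_1\le1\}$. We use the following assumptions.

**A1** The functions $F,g_1,\dots,g_m:X\to[-1,1]$ are convex and 1-Lipschitz.

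**A2** A measurement at a chosen point $(x,\lambda)\in X\times\Lambda$ returns $L(x,\lambda)$ with an error of modulus at most $\nu$. The errors are otherwise arbitrary, but they do not depend on random numbers that have not yet been drawn.

A *strategy* chooses each point from earlier measurements and random numbers, and finally returns a point of $X\times\Lambda$. We count measurements only, and do not restrict computation or memory. Put

$$\varphi(x)=\max_{\lambda\in\Lambda}L(x,\lambda),\qquad\psi(\lambda)=\min_{x\in X}L(x,\lambda).$$

**Definition 1.** A point $(\hat x,\hat\lambda)\in X\times\Lambda$ is an *$\varepsilon$-saddle point* if $\varphi(\hat x)-\psi(\hat\lambda)\le\varepsilon$.

Suppose that (1) has optimal value $F^*$ and a Lagrange multiplier with $\|\lambda^*\|_1\le1/2$. For an $\varepsilon$-saddle point, let $V=\max\{0,g_1(\hat x),\dots,g_m(\hat x)\}$. Then $F(\hat x)+V\le F^*+\varepsilon$ and $F^*\le F(\hat x)+V/2$. Hence

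$$F(\hat x)\le F^*+\varepsilon,\qquad g_j(\hat x)\le2\varepsilon,\quad j=\overline{1,m}.\tag{4}$$

Other known bounds on the radius, the functions and the multipliers reduce to this normalization by rescaling. This changes $\varepsilon$, which at high accuracy enters our bounds only through logarithms.

Define $f_0=F$ and $f_j=F+g_j$. These functions are convex, 2-Lipschitz and bounded by 2 in modulus. Moreover,

$$L(x,\lambda)=(1-\|\lambda\|_1)f_0(x)+\sum_{j=1}^m\lambda_jf_j(x),\qquad\varphi=\max_{0\le j\le m}f_j.$$

One measurement therefore gives any convex combination of the values $f_j(x)$. By separating positive and negative coefficients, two measurements give any form $\sum_jc_jf_j(x)$ with error at most $\nu\|c\|_1$.

### 2.2 Cuts and localization

The first lemma is a version of the finite-difference construction of Lee et al. (2018).

**Lemma 1.** Let $f:X\to\mathbb R$ be convex and 2-Lipschitz, let $x\in X$, and let $\alpha,\beta\in(0,1)$. Suppose that $f$ can be read with error at most $\nu\le\beta(\alpha/14)^3/(8n^2)$. Then $n+1$ readings give an affine function $\ell$ such that, with probability at least $1-\beta$,

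$$\|\nabla\ell\|\le3,\qquad\ell\le f\ \text{ on }X,\qquad\ell(x)\ge f(x)-\alpha.$$

An affine function $\ell$ is called a *cut at $x$ for the level $v$* if $\|\nabla\ell\|\le3$ and $\ell(x)\ge v$. The next lemma combines the center of gravity method with the projected subgradient method.

**Lemma 2.** Let $v\in\mathbb R$ and $\alpha\in(0,1)$. There is a deterministic rule that proposes points of $X$ and receives a cut $\ell_i$ at each of them, with the following property. After at most

$$N=1+\big\lfloor\min\{3n\ln(6/\alpha),\,9/\alpha^2\}\big\rfloor$$

cuts, it stops and returns convex weights $\theta_i$ such that $\sum_i\theta_i\ell_i\ge v-\alpha$ on $X$.

The following published result is used only for the lower bound.

**Theorem 1.** (Zhang et al. (2026)) There are absolute constants $c,\varepsilon_0,n_0>0$ with the following property. Let $n\ge n_0$ and $\varepsilon\le\varepsilon_0$. A randomized algorithm that minimizes every 2-Lipschitz convex function on $X$ to accuracy $\varepsilon$, with probability at least $1/2$, needs at least $c\,nn_\varepsilon/\ln n_\varepsilon$ exact function values.

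## 3. AGENTS WITH SINGLE-INTEGRATOR DYNAMICS

Consider agents that control the coordinates of $x$ and $\lambda$:

$$\dot x_i=u_i,\quad i=\overline{1,n},\qquad\dot\lambda_j=u_{n+j},\quad j=\overline{1,m},\tag{5}$$

with $(x(0),\lambda(0))\in X\times\Lambda$.

**A3** Each agent knows its own state, receives the measurements, and can store data and compute. The agents share a clock and a sequence of random numbers.

**Theorem 2.** There is an absolute constant $C$ with the following property. Let $n,m\ge1$, let $\varepsilon,\delta\in(0,1/2]$, and put $\kappa=\ln\frac{2nm}{\varepsilon\delta}$. There is a randomized strategy that makes at most

$$K=C\big(m\kappa^5+nn_\varepsilon\kappa^3\big)$$

measurements and, whenever A1 and A2 hold with $\nu\le e^{-C\kappa}$, returns an $\varepsilon$-saddle point with probability at least $1-\delta$.

If A3 also holds, the agents (5) can execute this strategy with inputs bounded by 1 and no further communication. They are at rest at the returned point from time $2(K+1)$ on.

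Since errors of size $e^{-C\kappa}$ are allowed, each broadcast value may be rounded to $O(\kappa)$ bits.

Throughout the proof, $\alpha\in(0,1/2]$ is a tolerance, $0<\beta\le\alpha/12$ is a small probability, and $M=m+2$. For a level $v\in[-2,2]$, define the *residuals*

$$d_j(x)=f_j(x)-v-2\alpha,\quad j=\overline{0,m},\qquad d_{m+1}(x)=-1.$$

They satisfy $|d_j|\le5$. The artificial last residual keeps the signal above the measurement error.

### 3.1 Sampling a constraint

Fix $x\in X$ and weights $w_0,\dots,w_{m+1}\in[0,1]$ with $w_{m+1}>0$. Put $r_j=w_j|d_j(x)|$ and $R=\sum_jr_j$. Draw independent standard exponential variables $E_j$, and let

$$T_j=E_j/r_j,\qquad\tau=\min_jT_j,\qquad J=\arg\min_jT_j,$$

where $T_j=\infty$ if $r_j=0$. We use the elementary properties of competing exponential clocks:

- $\tau$ is exponential with rate $R$, and is independent of $J$;
- $\mathbb P(J=j)=r_j/R$;
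- given $(J,\tau)$, the variables $T_j-\tau$, $j\ne J$, are independent and exponential with rates $r_j$.

The rates are unknown to the agents. Nevertheless, the first clock to ring can be identified.

**Lemma 3.** Let $\nu\le\beta^3w_{m+1}/M^2$. There is a procedure with $O(\ln^2(M/\beta))$ measurements at $x$ that, with probability at least $1-8\beta$, returns $J$, the sign of $d_J(x)$, and a number $\hat\tau>0$ with $|\tau-\hat\tau|\le\beta\hat\tau$.

*Proof.* Put $z_j=w_jd_j(x)/E_j$, so that $|z_j|=1/T_j$ and $|z_J|=\|z\|_\infty$. Let $Q=1+\lceil\log_{3/2}(2/\beta)\rceil$. We first show that, with probability at least $1-7\beta$:

(a) $\min_jE_j\ge\beta/M$ and $E_{m+1}\le1/\beta$;

(b) $\|z\|^2\le Qz_J^2$;

(c) $|z_j|\le(1-3\beta)|z_J|$ for all $j\ne J$.

Property (a) fails with probability at most $2\beta$.

For (b), let $Y_j=(\tau/T_j)^2\in[0,1]$ for $j\neq J$. Given $(J,\tau)$, these variables are independent, and

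$$\mathbb E[Y_j\mid J,\tau]\le r_j\int_0^\infty\frac{\tau^2}{(\tau+u)^2}\,du=r_j\tau.$$

Since $(3/2)^y\le1+y/2$ on $[0,1]$, we get $\mathbb E\,(3/2)^{\sum Y_j}\le\mathbb E\,e^{R\tau/2}=2$. As $\|z\|^2/z_J^2=1+\sum_{j\ne J}Y_j$, Markov's inequality shows that (b) fails with probability at most $\beta$.

For (c), the probability that $T_j-\tau<4\beta\tau$ for some $j\ne J$ is at most $4\beta\,\mathbb E[R\tau]=4\beta$. Outside this event, $|z_j|/|z_J|\le1/(1+4\beta)\le1-3\beta$.

Assume (a)–(c). For $\sigma\in\{-1,0,1\}^M$, the number $\langle\sigma,z\rangle$ is a linear form in the values $f_j(x)$ plus a known constant. By (a), two measurements give it with error at most

$$\nu M^2/\beta\le\beta^2w_{m+1}\le\beta|z_{m+1}|\le\beta|z_J|.\tag{6}$$

Take $s=\lceil128Q\ln(2M/\beta)\rceil$ independent uniform sign vectors $\sigma^1,\dots,\sigma^s$. Let $y_i$ be the measured value of $\langle\sigma^i,z\rangle$, and set

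$$\tilde z=\frac1s\sum_{i=1}^sy_i\sigma^i.$$

Apart from measurement errors, $\tilde z_j-z_j=s^{-1}\sum_i\sum_{l\ne j}\sigma^i_j\sigma^i_lz_l$. For fixed $j$, the products $\sigma^i_j\sigma^i_l$ are independent signs. By (b) and Hoeffding's inequality, this sum exceeds $|z_J|/8$ in modulus with probability at most $2e^{-s/(128Q)}\le\beta/M$. Together with (6), this gives $\|\tilde z-z\|_\infty\le|z_J|/4$ with probability at least $1-\beta$.

In that case, every $j$ with $|\tilde z_j|\ge|\tilde z_J|$ has $|z_j|\ge|z_J|/2$. By (b), there are at most $4Q$ such indices. Measure $z_j$ separately for the $\min\{4Q,M\}$ largest entries of $\tilde z$ in modulus, and select the reading $\hat z$ of largest modulus. By (c) and (6), it belongs to $J$, and $|\hat z-z_J|\le\beta|z_J|$. Return this index, the sign of $\hat z$, and $\hat\tau=1/|\hat z|$. ∎

We call one use of this procedure a *draw*.

### 3.2 Testing a level

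Let

$$k=\lceil8\ln(2/\beta)\rceil,\qquad b=\lceil\log_2(10/\alpha)\rceil.$$

The following algorithm keeps a weight and a counter for each index. It also keeps a list $H$ of the indices that have been caught with a positive residual.

**Algorithm Test$(v)$.** Set all weights to 1, all counters to 0, and $H=\emptyset$. Start the rule of Lemma 2.

1. Let $x$ be the point proposed by the rule. Read $f_j(x)$ for each $j\in H$. If some reading is at least $v+2\alpha$, go to Step 3 with that index $j$.

2. Make a draw at $x$ with the current weights, obtaining an index $j$, a sign and a number $\hat\tau$. Record the pair $(x,\hat\tau)$.
   - If the sign is positive, set $w_j=0$, add $j$ to $H$, and go to Step 3.
   - If the sign is negative, increase the counter of $j$ by one. If the counter is now a multiple of $k$, halve $w_j$. If it equals $kb$, stop and return the mean of all recorded pairs,
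   $$\bar x=\frac{\sum_t\hat\tau_tx_t}{\sum_t\hat\tau_t}.$$
   Otherwise, repeat Step 2.

3. Apply Lemma 1 to $f_j$ at $x$, and pass the resulting function to the rule as a cut. If the rule does not stop, go to Step 1. If it stops with weights $\theta_i$, let $j_i$ be the index used for the $i$-th cut, and return the $\bar\lambda\in\Lambda$ for which $L(\cdot,\bar\lambda)=\sum_i\theta_if_{j_i}$.

The test is aborted if Step 3 produces a function that is not a cut. It is also aborted if a draw selects a zero reading, an index of weight zero, or the index $m+1$ with a positive sign.

**Lemma 4.** Let

$$\nu\le\min\Big\{\frac{\beta(\alpha/14)^3}{8n^2},\ \frac{\alpha\beta^3}{20M^2}\Big\}.$$

Then Test$(v)$ makes

$$O\big(Mkb\ln^2(M/\beta)+N(n+N)\big)$$

measurements. With probability at least $1-\beta(N+18Mkb)$, it returns either $\bar x\in X$ with $\varphi(\bar x)\le v+4\alpha$, or $\bar\lambda\in\Lambda$ with $\psi(\bar\lambda)\ge v-\alpha$.

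*Proof.* **Number of measurements.** Every draw that does not abort the test increases a counter or puts a new index into $H$. Hence there are at most $M(kb+1)$ draws. By Lemma 2, Steps 1 and 3 are each executed at most $N$ times. Each addition to $H$ is followed by Step 3, so $|H|\le N$. This proves the stated count.

**The dual output.** We always have $w_{m+1}\ge2^{-b}\ge\alpha/20$, so Lemmas 1 and 3 apply. Let $\mathcal G$ be the event that all their uses succeed. It fails with probability at most $\beta N+8\beta M(kb+1)$.

On $\mathcal G$, Step 3 is entered only when $f_j(x)\ge v+\alpha$, because $\nu\le\alpha$. It therefore produces a cut $\ell_i\le f_{j_i}$, and the test is not aborted. If $\bar\lambda$ is returned, then $L(\cdot,\bar\lambda)\ge\sum_i\theta_i\ell_i\ge v-\alpha$ on $X$, as required.

**Two estimates for the clocks.** Let $x_t$, $w_{j,t}$, $r_{j,t}$ and $R_t$ be the point, weights and rates at the $t$-th draw. Let $(J_t,\tau_t)$ be the true outcome of its clocks. Condition on everything that happened before the exponential variables of this draw were generated. For $\theta>-1$,

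$$\mathbb E\Big[(1+\theta)^{\mathbf 1\{J_t=j\}}e^{-\theta r_{j,t}\tau_t}\Big]=\Big(1+\frac{\theta r_{j,t}}{R_t}\Big)\frac{R_t}{R_t+\theta r_{j,t}}=1.$$

Let $I$ be a set of draws such that membership of $t$ in $I$ is determined before draw $t$. The product of the above factors over $t\in I$ is the final value of a nonnegative martingale with mean one and a bounded number of steps. By Markov's inequality, with probability at least $1-\beta$,

$$(1+\theta)^{\#\{t\in I:\,J_t=j\}}\exp\Big(-\theta\sum_{t\in I}r_{j,t}\tau_t\Big)\le\frac1\beta.\tag{7}$$

For each $j$, we apply (7) in the following cases:

- $\theta=-1/2$ and $I=I_j^+=\{t:d_j(x_t)>0\}$;
- $\theta=1$ and $I=I_{j,i}^-=\{t:d_j(x_t)<0,\ w_{j,t}=2^{-i}\}$, for $i=\overline{0,b-1}$.

Assume that $\mathcal G$ and these $M(b+1)$ inequalities hold. The total probability of failure is at most $\beta(N+18Mkb)$.

An index is drawn with a positive residual at most once, since its weight is then set to zero. So the first case gives

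$$\sum_{t\in I_j^+}w_{j,t}\,d_j(x_t)\,\tau_t\le2\ln(2/\beta)\le\frac k4.\tag{8}$$

If $w_j$ is halved from $2^{-i}$ to $2^{-i-1}$ during the test, then $j$ is drawn exactly $k$ times in $I^-_{j,i}$. So the second case gives

$$2^{-i}\sum_{t\in I_{j,i}^-}|d_j(x_t)|\,\tau_t\ge k\ln2-\ln(1/\beta)\ge\frac k2.\tag{9}$$

**Undetected violation is compensated by slack.** Suppose that $\bar x$ is returned, and fix $j\le m$. Let $h$ be the number of times that $w_j$ was halved, and let $A$ be the set of draws with $w_{j,t}>0$. On $A$ we have $w_{j,t}\ge2^{-h}$. By (8), the positive terms of $\sum_{t\in A}\tau_td_j(x_t)$ add up to at most $2^hk/4$.

If $h\ge1$, then (9) with $i=h-1$ shows that the negative terms add up to at least $2^hk/4$ in modulus. Whether $h=0$ or $h\ge1$, it follows that

$$\sum_{t\in A}\tau_td_j(x_t)\le\frac k4.\tag{10}$$

If $t\notin A$, then $j$ was in $H$ and passed Step 1 at $x_t$. Thus $d_j(x_t)\le\nu\le\alpha$.

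Put $S=\sum_t\tau_t$. The test stopped because some weight was halved $b$ times. For that index, (9) with $i=b-1$ gives $5S\ge2^bk/4$. Hence $k/4\le\alpha S/2$, and (10) yields

$$\sum_t\tau_td_j(x_t)\le\tfrac32\alpha S.$$

Finally, put $\hat S=\sum_t\hat\tau_t$. Since $|\tau_t-\hat\tau_t|\le\beta\hat\tau_t$ and $\beta\le\alpha/12$,

$$\sum_t\hat\tau_td_j(x_t)\le\tfrac32\alpha(1+\beta)\hat S+5\beta\hat S\le2\alpha\hat S.$$

By convexity, $d_j(\bar x)\le2\alpha$. Therefore $f_j(\bar x)\le v+4\alpha$ for all $j=\overline{0,m}$. ∎

### 3.3 Proof of Theorem 2

Set $\alpha=\varepsilon/16$. We maintain a point $(\hat x,\hat\lambda)$ and an interval $[v_-,v_+]$ such that $\psi(\hat\lambda)\ge v_-$ and $\varphi(\hat x)\le v_+$. Initially, $(\hat x,\hat\lambda)=(0,0)$ and the interval is $[-2,2]$.

While $v_+-v_->\varepsilon$, run Test$(v)$ at the midpoint $v$:

- if it returns $\bar x$, set $\hat x=\bar x$ and $v_+=v+4\alpha$;
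- if it returns $\bar\lambda$, set $\hat\lambda=\bar\lambda$ and $v_-=v-\alpha$;
- if it is aborted, stop and return the current point.

The intervals are nested, and each update multiplies the length by at most $3/4$. Hence $O(\kappa)$ tests are made. If all of them succeed, the final point is an $\varepsilon$-saddle point.

Take $\beta=e^{-C_1\kappa}$ with an absolute constant $C_1$. Then $k,b=O(\kappa)$ and $N=O(n_\varepsilon\kappa)$. The total probability of failure is $O\big(\beta\kappa^3(n+m)\big)$. For $C_1$ large enough, it is at most $\delta$, and $\beta\le\alpha/12$. The condition on $\nu$ in Lemma 4 then follows from $\nu\le e^{-C\kappa}$ for large $C$. Each test makes $O(m\kappa^4+nn_\varepsilon\kappa^2)$ measurements, which gives the bound $K$.

Under A3, every agent can run the strategy on the broadcast values and the shared random numbers. All agents therefore compute the same next point. Each coordinate has to change by at most 2, so constant inputs bounded by 1 reach this point in two units of time. The last such motion ends at $(\hat x,\hat\lambda)$. ∎

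## 4. AGENTS WITH UNICYCLE DYNAMICS

Let $n$ be even, and write $x=(x^1,\dots,x^{n/2})$ with $x^i\in\mathbb R^2$. Suppose that the agents turn at a fixed rate and control only their forward speed:

$$\dot x^i=u_ie(\vartheta_i),\qquad\dot\vartheta_i=1,\qquad e(\vartheta)=(\cos\vartheta,\sin\vartheta)^T.\tag{11}$$

The multipliers evolve as in (5).

**Corollary 1.** Under A1–A3 and the error bound of Theorem 2, its conclusions hold for the agents (11), with the time $2(K+1)$ replaced by $2\pi(K+1)$. Here rest refers to the positions and multipliers.

*Proof.* We have $\int_0^{2\pi}e(\vartheta)e(\vartheta)^T\,d\vartheta=\pi I$. Hence the input $u_i=\pi^{-1}\langle\Delta_i,e(\vartheta_i)\rangle$ displaces agent $i$ by exactly $\Delta_i$ in time $2\pi$. For $\|\Delta_i\|\le2$, it is bounded by 1. Measurements are taken only at the ends of these motions, so it does not matter if a path leaves $X$ in between. ∎

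As an example, let $F$ be a multiple of the sum of squared distances from the agents to their targets, and let the constraints bound the mutual distances from above. Assume the normalization used in (4). Since $m\le n^2/8$, the agents reach a configuration satisfying (4) after $O(n^2\kappa^5)$ broadcasts. At high accuracy, reading all constraints at every iterate would take on the order of $n^3$.

## 5. LOWER BOUNDS

In this section, measurements are exact. A strategy is *successful* if it returns an $\varepsilon$-saddle point with probability at least $2/3$ for every program satisfying A1. A strategy with a budget of $K$ measurements is stopped at that budget on every input. We shall use that an $\varepsilon$-saddle point satisfies $\varphi(\hat x)\le\min_X\varphi+\varepsilon$.

### 5.1 Arbitrary strategies

**Theorem 3.** There are absolute constants $c,\varepsilon_1,n_1>0$ such that, for $n\ge n_1$, $m\ge1$ and $\varepsilon\le\varepsilon_1$, every successful strategy has a budget

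$$K\ge c\Big(\frac m{\ln(2m)}+\frac{nn_\varepsilon}{\ln n_\varepsilon}\Big).$$

Together with Theorem 2, this proves (3).

*Proof.* It suffices to bound $K$ by each term separately. Given a 2-Lipschitz convex function $f$, take $F=(f-f(0))/2$ and $g_j\equiv0$. A successful strategy then minimizes $f$ to accuracy $2\varepsilon$ from $K+1$ values. Theorem 1 gives the second term.

For the first term, let $\varepsilon<1/16$ and $K<m$. Put $\xi=(1+x_1)/2\in[0,1]$, and consider

$$F=-\xi/8,\qquad g_j=(\omega_j-1/8)\,\xi,\qquad\omega\in\mathbb R^m.$$

Let $s^2=1/(128\ln(40m))$. Under $P_0$, let $\omega\sim\mathcal N(0,s^2I)$. Under $P_j$, $j=\overline{1,m}$, let $\omega\sim\mathcal N(e_j/2,s^2I)$, where $e_j$ is the $j$-th basis vector.

With probability at least $19/20$, all coordinates of $\omega$ are within $1/8$ of their means, and then A1 holds. On this event, $\varphi=-\xi/8$ under $P_0$, while $\varphi=\gamma\xi$ with $\gamma\ge1/8$ under $P_j$. A correct output therefore has $\xi>1/2$ in the first case and $\xi<1/2$ in the second. So the laws of the random numbers and observations under $P_0$ and $P_j$ are at total variation distance at least $1/3-1/10>1/5$.

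Each measurement is determined by one linear form of $\omega$. We may thus assume that the strategy observes $\langle a_t,\omega\rangle$ for adaptively chosen orthonormal vectors $a_1,\dots,a_K$. Given the past, such an observation has law $\mathcal N(0,s^2)$ under $P_0$, and law $\mathcal N(a_{t,j}/2,s^2)$ under $P_j$. Pinsker's inequality and the chain rule for relative entropy give

$$\frac2{25}\le\frac1{8s^2}\,\mathbb E_0\sum_{t=1}^Ka_{t,j}^2,\qquad j=\overline{1,m}.$$

Summing over $j$ yields $K\ge m/(200\ln(40m))$. ∎

The reduction from Theorem 1 has $g_j\equiv0$. It therefore applies even if each measurement returns the whole vector $(F,g_1,\dots,g_m)$. For $m\le nn_\varepsilon$, merging these signals thus costs only logarithmic factors.

### 5.2 Strategies that read one constraint at a time

Theorem 2 depends on measurements that mix many constraints. To show this, we adapt the chain construction of Carmon et al. (2021), and include a proof to make the dependence on $n$ explicit.

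**Theorem 4.** Put

$$\eta=\max\Big\{2\varepsilon,\sqrt{2\ln(60n^2m)/n}\Big\},\qquad D=\big\lfloor(32\eta^2)^{-1/3}\big\rfloor,$$

and suppose that $D\ge2$. A successful strategy that measures only at vertices $\lambda$ of $\Lambda$ has a budget $K>Dm/40$.

*Proof.* Choose $a_1,\dots,a_D$ uniformly in $\{\pm n^{-1/2}\}^n$ and $j_1,\dots,j_D$ uniformly in $\{1,\dots,m\}$, all independently. Set $c_0=4D\eta$, $c_i(x)=\langle a_i,x\rangle$, and

$$h_i=\tfrac12\max\{0,\ c_{i-1}-c_i-2\eta\},\qquad i=\overline{1,D}.$$

Let $F=0$. Let $g_j$ be the maximum of those $h_i$ with $j_i=j$, or zero if there are none. Since $D\eta\le1/8$, assumption A1 holds.

Suppose that $K\le Dm/40$. Consider an auxiliary run with a counter $p$, initially 0. When the strategy asks for $g_j(x)$, first increase $p$ by one if $p<D$ and $j=j_{p+1}$. Then answer using only $h_1,\dots,h_p$.

In this run, the vectors $a_i$ with $i>p$ are independent of the history. Hoeffding's inequality and a union bound over at most $3n^2m$ events show that the following statements hold with probability at least $9/10$:

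- every measured point, and the returned point, satisfies $|c_i(x)|\le\eta$ for all $i$ exceeding the value of $p$ at the moment of its choice;
- $|\langle a_i,a_l\rangle|\le\eta$ for all $i\ne l$.

The first statement gives $h_i(x)=0$ for $i\ge p+2$, so the auxiliary and true runs coincide. By the second, the Gram matrix of the $a_i$ has no eigenvalue below $1/2$. The equations $c_i(x)=4D\eta$, $i=\overline{1,D}$, then have a solution with $\|x\|^2\le32D^3\eta^2\le1$. Thus $\min_X\varphi=0$.

A correct output has $h_i(\hat x)\le\varepsilon\le\eta/2$ for all $i$. Hence $c_D(\hat x)\ge4D\eta-3D\eta>\eta$. By the first statement, this requires $p=D$ at the end of the run.

Each increase of $p$ occurs within $m/20$ measurements of the previous one (or of the start) with probability at most $1/20$. To reach $p=D$ within the budget, at least $D/2$ increases must be this fast. By Markov's inequality, that has probability at most $1/10$. The strategy therefore succeeds with probability at most $1/5$, a contradiction. ∎

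For large $n$, with $m=n^2$ and $\varepsilon=n^{-1/2}$, reading one constraint at a time takes $\tilde\Omega(n^{7/3})$ measurements. Theorem 2 needs only $\tilde O(n^2)$.

## 6. CONCLUSIONS

For bounded Lipschitz convex programs with bounded multipliers, we have determined, up to logarithmic factors, how many Lagrangian measurements a randomized strategy needs to find an approximate saddle point. The number of constraints enters additively, at every accuracy.

The strategy uses memory, shared randomness and accurate measurements, and we make no claim about its computational cost. We do not know whether a deterministic strategy can attain (3), or how close memoryless extremum seeking laws can come to it.

## Appendix A. PROOFS OF THE PRELIMINARY LEMMAS

*Proof of Lemma 1.* Put

$$r=\frac\alpha{14},\qquad\rho=\frac r{2\sqrt n},\qquad h=\frac{\rho\beta r}{2n}.$$

Choose $y$ uniformly in the cube $(1-r)x+[-\rho,\rho]^n$. Then $y$ is an interior point of $X$, the points $y\pm he_i$ belong to $X$, and $\|y-x\|\le3r/2$. Define

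$$D_i^+=\frac{f(y+he_i)-f(y)}h,\qquad D_i^-=\frac{f(y)-f(y-he_i)}h.$$

A subgradient $\zeta$ of $f$ at $y$ satisfies $\|\zeta\|\le2$ and $D_i^-\le\zeta_i\le D_i^+$.

As a function of $y_i$, the quotient $D_i^-$ is the translate of $D_i^+$ by $h$, and $|D_i^+|\le2$. The integral of $D_i^+-D_i^-$ over the range of $y_i$ is therefore at most $4h$. Hence

$$\mathbb E\sum_i(D_i^+-D_i^-)\le2nh/\rho=\beta r.$$

By Markov's inequality, $\|D^+-\zeta\|\le r$ with probability at least $1-\beta$.

Read $f$ at $y$ and at the points $y+he_i$. Let $\tilde f$ be the reading at $y$, and let $a$ be the measured value of $D^+$. Then $\|a-D^+\|\le2\nu\sqrt n/h\le r$. On the above event, $\|a-\zeta\|\le2r$ and $\|a\|\le3$. Set

$$\ell(z)=\tilde f+\langle a,z-y\rangle-5r.$$

Since $\nu\le r$ and $\|z-y\|\le2$ on $X$, we have $\ell(z)\le f(y)+\langle\zeta,z-y\rangle\le f(z)$. Also, $\ell(x)\ge f(x)-3r-r-\frac92r-5r\ge f(x)-\alpha$. ∎

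*Proof of Lemma 2.* The rule stops as soon as $\min_X\max_i\ell_i\ge v-\alpha$. The weights $\theta_i$ then exist by the minimax theorem. If it has not stopped after $p$ cuts, there is $z\in X$ with $\ell_i(z)<v-\alpha$ for all $i\le p$. We bound $p$ for two ways of proposing points, and use the one with the smaller bound.

First, let each proposal be the center of gravity of the set of $x\in X$ satisfying $\ell_i(x)\le v$ for all cuts received so far. By Grünbaum (1960), a half-space whose interior does not contain the center of gravity of a convex body contains at most the fraction $1-1/e$ of its volume. After $p$ cuts, the set still contains $z+\frac\alpha6(X-z)$. Thus $(\alpha/6)^n\le(1-1/e)^p$, and $p\le3n\ln(6/\alpha)$.

Second, let $x_1=0$, and let $x_{i+1}$ be the projection of $x_i-\frac\alpha9\nabla\ell_i$ onto $X$. Since $\langle\nabla\ell_i,x_i-z\rangle>\alpha$ and $\|\nabla\ell_i\|\le3$,

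$$\|x_{i+1}-z\|^2\le\|x_i-z\|^2-\alpha^2/9.$$

Thus $p\le9/\alpha^2$. ∎
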